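\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{enumitem}
\DeclareMathOperator{\Var}{Var}

\newcounter{maincounter}
\newtheorem{theorem}[maincounter]{Theorem}
\newtheorem{lemma}[maincounter]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[maincounter]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\d}{\hspace{1pt} \mathrm{d}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\indic}[1]{\mathbf{1}(#1)}

\title{Averages of random functions in $p$-variation with applications to recurrent events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected $p$-variation of a sum of independent, centered, right-continuous processes is determined up to a factor depending only on $p\geq1$. For $1<p<2$, this gives a necessary and sufficient condition on the law of a process for averages of its independent replications to converge in $p$-variation at the rate $n^{(1-p)/p}$, almost surely or in $p$th mean. It also gives a Rosenthal inequality and, for $p>2$, a central limit theorem in $p$-variation for processes that have square integrable norm and, as curves in $L^2$, finite $q$-variation for some $q<p$. For $p>1$, $p\neq2$, and Young functions $\Psi$ of moderate growth, an integral test is shown to decide whether a bound on the $\Psi$-variation of the paths guarantees the rate of the empirical distribution function. A bound on the $p$-variation does not even guarantee consistency, while $\Psi(x)=x^p(\log\log(1/x))^\alpha$ gives the full rate exactly when $\alpha\geq\min(p-1,p/2)$.
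\end{abstract}

\section{Introduction}

Many estimators in event history analysis are smooth functionals, in the $p$-variation norm, of an average $F_n$ of $n$ independent processes with mean $F$; see \cite{Dudley1992,DN}. Their analysis then comes down to the size of $F_n-F$ in that norm. For empirical distribution functions of continuous laws, the order is $n^{(1-p)/p}$ when $p<2$, by Qian \cite{Qian}, and $n^{-1/2}$ when $p>2$, by Dudley \cite{Dudley1992}. Overgaard \cite{Overgaard} carried the first bound over to counting processes, in mean under a moment of order $p+\varepsilon$ and almost surely under boundedness. He asked whether these conditions are needed, and whether such results hold for general random elements of the space $\W_p$ of functions of bounded $p$-variation.

Earlier bounds rely on special structure or on regularity to spare. Bretagnolle \cite{Bretagnolle} treated independent increments and Pisier and Xu \cite{PX88} treated martingales. The type estimates for interpolation spaces in \cite{PX87} cover sums of independent processes whose paths have bounded $q$-variation for some $q<p$. For a single process with Gaussian or exponentially integrable increments, Jain and Monrad \cite{JM} and Basse-O'Connor and Weber \cite{BW} gave sufficient conditions for bounded $p$-variation, following Taylor's work \cite{Taylor} on Brownian motion.

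In this paper, the question is answered for arbitrary right-continuous processes. The main result, Theorem~\ref{theorem:main}, is a two-sided estimate of the expected variation of any sum of independent centered processes. One of its terms concerns the behavior of the sum around a fixed time point, in probability only, and the other concerns one summand at a time. Theorem~\ref{theorem:iff} deduces a characterization of the laws for which Qian's bound, or the almost sure bound, holds when $1<p<2$. Theorem~\ref{theorem:rosenthal} deduces an explicit bound in which the sum enters only through the first absolute moments of its increments, and this leads to a central limit theorem in $\W_p$ for $p>2$. Finally, Theorem~\ref{theorem:test} finds, for $p>1$ and $p\neq2$, exactly how much generalized variation of the paths can be allowed if the classical rates are to hold for every law. The space $\W_p$ is too large, but only by a power of an iterated logarithm.

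\section{Main results} \label{sec:main}

Processes are real-valued and defined on $[0,\infty)$, and their paths are right-continuous and vanish at $0$. For $I=(s,t]$, write $f(I)=f(t)-f(s)$. The symbols $\varepsilon_1,\varepsilon_2,\dots$ denote independent random signs, independent of everything else, and $C$ denotes a constant that may change from line to line.

A \emph{Young function of order} $r\geq1$ is a convex $\Phi\colon[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$ and satisfies $\Phi(ax)\leq a^r\Phi(x)$ for $a\geq1$. For $T\subseteq[0,\infty)$, let
\begin{equation*}
 v_\Phi(f;T)=\sup_\pi\sum_{I\in\pi}\Phi(|f(I)|),\qquad |f|_T=\sup_{s,t\in T}|f(t)-f(s)|,
\end{equation*}
where $\pi$ runs through the finite families of disjoint intervals with endpoints in $T$. We omit $T$ from $v_\Phi$ when $T=[0,\infty)$ and put $\|f\|_{(\Phi)}=\inf\{a>0:v_\Phi(f/a)\leq1\}$. For $\Phi(x)=x^p$ the subscript $p$ is used. Thus $\|f\|_{(p)}=v_p(f)^{1/p}$, and the norm $\|f\|_{[p]}=\|f\|_{(p)}+\|f\|_\infty$ of $\W_p$ is at most $2\|f\|_{(p)}$ when $f(0)=0$.

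A \emph{clock} is a non-random, bounded, non-decreasing function $H$ with $H(0)=0$. It need not be right-continuous, and its supremum is denoted $H(\infty)$. For a time point $s$, consider the convex, symmetric set
\begin{equation*}
 \B_H(s)=\big\{f:\Phi(|f(t)-f(s)|)\leq|H(t)-H(s)|\text{ for all }t\big\}.
\end{equation*}
We say that $H$ \emph{fits} a process $S$ if
\begin{equation} \label{eq:fits}
 \P(S\notin\B_H(s))\leq\tfrac18\quad\text{for every }s,
\end{equation}
and we let $\tau_\Phi(S)$ be the infimum of $H(\infty)$ over such clocks, with $\inf\emptyset=\infty$. For $\Phi(x)=x^p$, condition \eqref{eq:fits} is a H\"older condition at the single point $s$, with time measured by $H$. The variation of $f$ in excess of $H$ is
\begin{equation*}
 v^H_\Phi(f;T)=\sup_\pi\sum_{I\in\pi}\big(\Phi(|f(I)|)-H(I)\big)^+\leq v_\Phi(f;T).
\end{equation*}

For right-continuous $f$, the time variables $t$ in $\B_H(s)$ and the endpoints in $v_\Phi(f)$ and $v^H_\Phi(f)$ can be restricted to the rationals and the discontinuities of $H$. This settles measurability. By monotone convergence, it also suffices to bound expected variations on finite sets $T$ containing $0$, uniformly in $T$.

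The first lemma holds for any process. It is a change of density in the spirit of the factorization theorems of Nikishin and Maurey \cite{Maurey}.

\begin{lemma} \label{lemma:clock}
Let $S$ be a process with $V=\E v_\Phi(S)<\infty$ and let $\alpha\in(0,1)$. There is a clock $H$ with $H(\infty)\leq10V/\alpha$ and $\P(S\notin\B_H(s))\leq\alpha$ for every $s$.
\end{lemma}

\begin{proof}
We may assume $V>0$. First restrict time to $T=\{0=t_0<\dots<t_m\}$, $m\geq1$. Put $a=\alpha/2$, $\delta=V/(ma)$ and $M=5V/a$. For $h\in[\delta,M]^m$, let $H(t)=\sum_{j\geq1:\,t_j\leq t}h_j$ and
\begin{equation*}
 g_j(h)=\E\chi\Big(\max_{I\ni t_j}\frac{\Phi(|S(I)|)}{H(I)}\Big),\qquad\chi(x)=\min(1,(2x-1)^+).
\end{equation*}
The functions $g_j$ are continuous. The integrand vanishes unless $t_j$ lies in the union $U$ of the intervals $I$ with $H(I)<2\Phi(|S(I)|)$. A minimal subfamily of these intervals with union $U$ splits into two disjoint families, by taking every second interval from left to right. Hence $\sum_{t_j\in U}h_j\leq4v_\Phi(S)$ and
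\begin{equation} \label{eq:cover}
 \sum_{j=1}^mh_jg_j(h)\leq4V.
\end{equation}

By Brouwer's theorem, there is an $h$ such that each $h_j$ is the point of $[\delta,M]$ nearest to $h_j+g_j(h)-a$. If $h_j>\delta$, then $g_j(h)\geq a$, so by \eqref{eq:cover} these $h_j$ sum to at most $4V/a$. Consequently $\sum_jh_j\leq M$ and every $h_j$ is less than $M$. The latter forces $g_j(h)\leq a$ for all $j$. Thus, with probability at least $1-a$, all intervals containing $t_j$ satisfy $\Phi(|S(I)|)\leq H(I)$. An interval with endpoint $t_j$ contains $t_j$ or $t_{j+1}$, and the assertion follows on $T$.

Now let $\mathcal H_T$ be the set of clocks bounded by $M$ for which the assertion holds with $s$ and $t$ restricted to $T$. It is non-empty, it is closed under pointwise convergence by Fatou's lemma, and it decreases as $T$ grows. By Tychonoff's theorem, some $H$ belongs to every $\mathcal H_T$, and this clock is as required.
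\end{proof}

The second lemma is a form of the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ}.

\begin{lemma} \label{lemma:split}
Let $Y_1,\dots,Y_n$ be independent symmetric random vectors in a finite-dimensional space, let $\B$ be a non-empty, closed, convex, symmetric set, and put $a=2\P(\sum_iY_i\notin\B)$. Let $A\subseteq\{1,\dots,n\}$ and let $k\geq1$ be an integer.
\begin{enumerate}[label=(\alph*)]
\item Both $\P(\sum_{i\in A}Y_i\notin\B)$ and $\P(Y_i\notin\B\text{ for some }i)$ are at most $a$.
\item With probability at least $1-a^k$, the set $A$ can be partitioned into at most $k-1$ singletons and at most $k$ sets $D$ with $\sum_{i\in D}Y_i\in\B$.
\end{enumerate}
\end{lemma}

\begin{proof}
L\'evy's inequalities state that, in any fixed ordering, the probability that some partial sum leaves $\B$ is at most $a$, as is the probability that some term does. See Proposition~2.3 of \cite{LT}, whose proof only needs that $x\pm y\in\B$ implies $x\in\B$. This gives (a). For (b), add the terms indexed by $A$ one by one. Whenever a term would take the running sum out of $\B$, close the current block, make that index a singleton and restart from zero. At the outset and after each restart, the conditional probability of a further restart is at most $a$. So $k$ restarts occur with probability at most $a^k$.
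\end{proof}

\begin{theorem} \label{theorem:main}
Let $\Phi$ be a Young function of order $r$, let $X_1,\dots,X_n$ be independent processes with $\E X_i(t)=0$ for all $t$, and let $S=\sum_iX_i$. Then
\begin{equation} \label{eq:main}
 C^{-1}\E v_\Phi(S)\leq\inf_{H\textup{ fits }S}\Big(H(\infty)+\sum_{i=1}^n\E v^H_\Phi(X_i)\Big)\leq C\E v_\Phi(S),
\end{equation}
where $C$ depends only on $r$ and infinite values are allowed.
\end{theorem}

\begin{proof}
Let $(X_i')$ be an independent copy of $(X_i)$ and put $Y_i=X_i-X_i'$, $\bar S=\sum_iY_i$ and $\tilde S=\sum_i\varepsilon_iX_i$. Since $v_\Phi$ is convex, symmetrization gives
\begin{equation} \label{eq:sym}
 \max\big(\E v_\Phi(S),\E v_\Phi(\tilde S)\big)\leq\E v_\Phi(\bar S)\leq2^r\E v_\Phi(S).
\end{equation}

\emph{The first inequality.} Let $H$ fit $S$ with $\sum_i\E v^H_\Phi(X_i)<\infty$, and put $\bar H=2^rH$. From $\Phi(x+y)\leq2^{r-1}(\Phi(x)+\Phi(y))$ we get
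\begin{equation*}
 \P(\bar S\notin\B_{\bar H}(s))\leq\tfrac14,\qquad\E v^{\bar H}_\Phi(Y_i)\leq2^r\E v^H_\Phi(X_i).
\end{equation*}
Restrict time to $T=\{0=t_0<\dots<t_m\}$. The idea is to let each summand contribute its own random piece of clock. Put $W_i(t)=v^{\bar H}_\Phi(Y_i;T\cap[0,t])$, so that $\Phi(|Y_i(I)|)\leq\bar H(I)+W_i(I)$. For $A\subseteq\{1,\dots,n\}$, put $G_A=\bar H+\sum_{i\in A}W_i$ and let $Z_A(s)$ be the least $z\geq0$ such that
\begin{equation*}
 \Big|\sum_{i\in A}(Y_i(t)-Y_i(s))\Big|\leq z\,\Phi^{-1}(|G_A(t)-G_A(s)|)\quad\text{for all }t\in T.
\end{equation*}
The increments of $G_A$ grow with $A$, so $Z_{A\cup D}(s)\leq Z_A(s)+Z_D(s)$ for disjoint $A$ and $D$. Moreover, $Z_D(s)\leq1$ if $D$ is a singleton or if $\sum_{i\in D}Y_i\in\B_{\bar H}(s)$. Lemma~\ref{lemma:split}(b) yields $\P(Z_A(s)>2k-1)\leq2^{-k}$ for all $k$, and therefore
\begin{equation} \label{eq:Zmoment}
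 \E(3+2Z_A(s))^r\leq C\quad\text{for all }A\text{ and }s.
\end{equation}

Write $Z$ and $G$ when $A$ is the full index set, and $Z_{-i}$ when only $i$ is left out. If $t_j\in I$, splitting $I$ at $t_j$ gives $|\bar S(I)|\leq2Z(t_j)\Phi^{-1}(G(I))$. With $I_j=(t_{j-1},t_j]$, it follows that
\begin{equation*}
 \Phi(|\bar S(I)|)\leq\min_{t_j\in I}(1+2Z(t_j))^r\,G(I)\leq\sum_{t_j\in I}(1+2Z(t_j))^rG(I_j).
\end{equation*}
Sum over disjoint intervals and use $Z\leq1+Z_{-i}$ to obtain
\begin{equation*}
 v_\Phi(\bar S;T)\leq\sum_j(1+2Z(t_j))^r\bar H(I_j)+\sum_{i,j}(3+2Z_{-i}(t_j))^rW_i(I_j).
\end{equation*}
Since $Z_{-i}$ is independent of $W_i$, \eqref{eq:Zmoment} bounds the expectation of the right-hand side by $C(\bar H(\infty)+\sum_i\E v^{\bar H}_\Phi(Y_i))$. Together with \eqref{eq:sym}, this proves the first inequality.

\emph{The second inequality.} Assume $\E v_\Phi(S)<\infty$. By Lemma~\ref{lemma:clock} and \eqref{eq:sym}, adding two clocks gives an $H$ which fits both $S$ and $\tilde S$ and has $H(\infty)\leq C\E v_\Phi(S)$. Then $\bar H=2^rH$ also fits $S$. Restrict time to a finite $T$. Choose, as a measurable function of $X_i$, a family $\pi_i$ attaining $v^{\bar H}_\Phi(X_i;T)$ in which all terms are positive. Then
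\begin{equation} \label{eq:large}
 |X_i(I)|>2\Phi^{-1}(H(I))\quad\text{for }I\in\pi_i.
\end{equation}
Retain $I=(s,t]\in\pi_i$ if $\tilde S-\varepsilon_iX_i\in\B_H(s)$ and $X_l\in\B_H(s)$ for every $l\neq i$. Given $X_i$, this has probability at least $1/2$, by independence and Lemma~\ref{lemma:split}(a) with $a\leq1/4$.

The retained intervals are disjoint. Indeed, suppose that $I=(s,t]\in\pi_i$ and $I'=(s',t']\in\pi_l$ are retained and overlap, with $l\neq i$ and $s'\leq s$. Then $s\in[s',t']$ and $X_l\in\B_H(s)$, so $|X_l(I')|\leq2\Phi^{-1}(H(I'))$, contrary to \eqref{eq:large}. Furthermore, a retained $I\in\pi_i$ satisfies
\begin{equation*}
 |\tilde S(I)|\geq|X_i(I)|-\Phi^{-1}(H(I))\geq|X_i(I)|/2.
\end{equation*}
Consequently,
\begin{equation*}
 \E v_\Phi(\tilde S)\geq2^{-r-1}\sum_i\E\sum_{I\in\pi_i}\Phi(|X_i(I)|)\geq2^{-r-1}\sum_i\E v^{\bar H}_\Phi(X_i;T).
\end{equation*}
By \eqref{eq:sym}, the clock $\bar H$ proves the second inequality.
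\end{proof}

For processes with jumps, it is essential that \eqref{eq:fits} asks for a probability rather than a moment. If $S(t)=\indic{U\leq t}-t$ on $[0,1]$ with $U$ uniform, then $\sup_t|S(t)-S(s)|^p/|H(t)-H(s)|$ has infinite mean at every $s\in(0,1)$ where $H$ is differentiable, whatever the clock.

We turn to averages. From now on, $F_n$ is the average of the first $n$ terms of a sequence $X_1,X_2,\dots$ of independent replications of a process $X$ whose mean function $F$ is finite and right-continuous.

\begin{theorem} \label{theorem:iff}
For $1<p<2$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\sup_nn^{p-1}\E v_p(F_n-F)<\infty$.
\item $\|F_n-F\|_{[p]}=O(n^{(1-p)/p})$ almost surely.
\item $\E v_p(X-F)<\infty$ and $\sup_nn^{p-1}\tau_p(F_n-F)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lemma:clock} and the case $n=1$ show that (a) implies (c). Theorem~\ref{theorem:main}, applied to the summands $(X_i-F)/n$, gives
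\begin{equation*}
 \E v_p(F_n-F)\leq C\big(\tau_p(F_n-F)+n^{1-p}\E v_p(X-F)\big),
\end{equation*}
so (c) implies (a). The equivalence of (a) and (b) follows the method of de Acosta \cite{deAcosta}. Put $Y_i=X_i-F$, $S_n=\sum_{i\leq n}Y_i$ and $\|\cdot\|=\|\cdot\|_{(p)}$.

Under (b), $\|Y_n\|=O(n^{1/p})$ almost surely, and the Borel--Cantelli lemma gives $\E\|Y_1\|^p<\infty$. The $i$th martingale difference of $\|S_n\|-\E\|S_n\|$ is bounded in absolute value by $\|Y_i\|+\E\|Y_i\|$. By the von Bahr--Esseen inequality,
\begin{equation*}
 \E\big|\|S_n\|-\E\|S_n\|\big|^p\leq Cn.
\end{equation*}
As $\|S_n\|=O_{\P}(n^{1/p})$, this gives first $\E\|S_n\|=O(n^{1/p})$ and then (a).

Under (a), $M_k=\max_{n\leq2^k}\|S_n\|$ has mean at most $C2^{k/p}$ by Doob's inequality. Define $M_k'$ in the same way from the summands $Y_i\indic{\|Y_i\|\leq2^{k/p}}$. Since $\E\|Y_1\|^p<\infty$, we have $\E M_k'\leq C2^{k/p}$ and $\sum_k\P(M_k\neq M_k')<\infty$. Deleting a summand changes $M_k'$ by at most its norm, so the Efron--Stein inequality gives
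\begin{equation*}
 \sum_k2^{-2k/p}\Var(M_k')\leq\sum_k2^{k-2k/p}\E\big(\|Y_1\|^2\indic{\|Y_1\|\leq2^{k/p}}\big)\leq C\E\|Y_1\|^p.
\end{equation*}
Chebyshev's inequality and the Borel--Cantelli lemma now show $M_k=O(2^{k/p})$ almost surely, which is (b).
\end{proof}

Condition (c) still involves a supremum over one time variable. The next result removes it. Although the sum is only assumed to satisfy a bound on first moments of single increments, the summands need no regularity beyond membership of $\W_p$.

\begin{theorem} \label{theorem:rosenthal}
Let $p\geq1$ and let $\eta_j\in(0,1]$, $j\in\Z$, satisfy $\sum_j\eta_j^m<\infty$ for some $m<\infty$. Let $S=\sum_iX_i$ be as in Theorem~\ref{theorem:main} and let $H$ be a clock such that, for all $j$,
\begin{equation} \label{eq:first}
 \E|S(I)|\leq\eta_j2^{j/p}\quad\text{whenever }H(I)\leq2^j.
\end{equation}
Then, with $C$ depending only on $p$ and $(\eta_j)$,
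\begin{equation} \label{eq:firstbound}
 \E v_p(S)\leq C\Big(H(\infty)+\sum_{i=1}^n\E v_p(X_i)\Big).
\end{equation}
\end{theorem}

\begin{proof}
Assume that the right-hand side is finite, and let $Y_i$ and $\bar S$ be as in the proof of Theorem~\ref{theorem:main}. Restrict time to a finite $T$; the preceding results apply on $T$ by extending all functions as step functions. Put $W(t)=\sum_iv_p(Y_i;T\cap[0,t])$. Add to $H$ the function $\E W$ and the clock which Lemma~\ref{lemma:clock} gives for $W$ with $\Phi(x)=x$ and $\alpha=1/16$. This preserves \eqref{eq:first} and increases the right-hand side of \eqref{eq:firstbound} by at most a constant factor. By Theorem~\ref{theorem:main} and \eqref{eq:sym}, it suffices to show that $CH$ fits $\bar S$.

Fix an integer $u\geq2\max(p,m)$. For $Q\subseteq T$ we have $|Y_i|_Q\leq|W|_Q^{1/p}$. Lemma~\ref{lemma:split}(b) with $\B=\{f:|f|_Q\leq x\}$ and Markov's inequality give
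\begin{equation*}
 \P\big(|\bar S|_Q>(u+1)x+u|W|_Q^{1/p}\big)\leq\big(2\E|\bar S|_Q/x\big)^{u+1}.
\end{equation*}
Integration over $x$ yields
\begin{equation} \label{eq:overshoot}
 \big\|(|\bar S|_Q-u|W|_Q^{1/p})^+\big\|_{L^u}\leq C\E|\bar S|_Q.
\end{equation}

Let $L$ be the least number such that $\E|\bar S|_Q\leq L2^{j/p}$ for all $Q$ and $j$ with $|H|_Q\leq2^j$. It is finite, since $T$ is finite and $|H|_Q=0$ implies $|\bar S|_Q=0$ almost surely. Given such $Q$ and $j$ and an integer $l\geq0$, partition $Q$ into at most $2^l$ sets $Q_b$ with $|H|_{Q_b}\leq2^{j-l}$, and pick $s_b\in Q_b$. Then
\begin{equation*}
 |\bar S|_Q\leq2\max_b|\bar S|_{\{s_1,s_b\}}+2\max_b|\bar S|_{Q_b}.
\end{equation*}
Apply \eqref{eq:overshoot} to each set on the right. For $R_Q=(|\bar S|_Q-4u|W|_Q^{1/p})^+$, this gives
\begin{equation} \label{eq:recursion}
 \|R_Q\|_{L^u}\leq C2^{l/u}\big(\eta_j+L2^{-l/p}\big)2^{j/p}.
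\end{equation}
Since $\E|W|_Q\leq|H|_Q$, we conclude that $L\leq4u+C2^{l/(2p)}+CL2^{-l/(2p)}$. A large fixed $l$ shows $L\leq C$. Using \eqref{eq:recursion} again, with the least $l$ such that $2^{-l/p}\leq\eta_j$, we obtain
\begin{equation*}
 \|R_Q\|_{L^u}\leq C\eta_j^{1/2}2^{j/p}.
\end{equation*}

Fix $s\in T$ and let $Q(j)=\{t\in T:|H(t)-H(s)|\leq2^{j-1}\}$. For a sufficiently large constant $K$,
\begin{equation*}
 \sum_j\P(R_{Q(j)}>K2^{j/p})\leq(C/K)^u\sum_j\eta_j^m\leq\tfrac1{16}.
\end{equation*}
Outside another event of probability at most $1/16$, we have $|W|_{Q(j)}\leq2^j$ for all $j$. So, with probability at least $7/8$, $|\bar S|_{Q(j)}\leq(4u+K)2^{j/p}$ for all $j$. Hence $4(4u+K)^pH$ fits $\bar S$.
\end{proof}

Whenever $\E v_p(S)<\infty$, condition \eqref{eq:first} holds with $\eta_j=1$ and $H(t)=\E v_p(S;[0,t])$. The theorem thus only asks that a sequence which must be bounded has some summable power. Appendix~\ref{appendix:examples} shows that this requirement cannot be dropped when $p>1$.

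To eliminate the clock, put $\rho_q(S)=\sup_\pi\sum_{I\in\pi}(\E|S(I)|)^q$ and let $1\leq q<p<q'$. Take for $H(t)$ the value of $\rho_q+\rho_{q'}$ computed on $[0,t]$. Then \eqref{eq:first} holds with $\eta_j=2^{-j/p}\min(2^{j/q},2^{j/q'})$, and so
\begin{equation} \label{eq:twoexp}
 \rho_p(S)\leq\E v_p(S)\leq C\Big(\rho_q(S)+\rho_{q'}(S)+\sum_i\E v_p(X_i)\Big).
\end{equation}
Rescaling to $\rho_q(S)=1$, in which case $\rho_{q'}(S)\leq1$, gives a Rosenthal inequality for $p$-variation,
\begin{equation} \label{eq:rosenthal}
 \E v_p(S)\leq C_{p,q}\Big(\rho_q(S)^{p/q}+\sum_i\E v_p(X_i)\Big),\qquad1\leq q<p.
\end{equation}
This leads to a central limit theorem. Convergence in law is understood with outer expectations, as in \cite{VW}.

\begin{theorem} \label{theorem:clt}
Let $p>2$. Suppose that $\E\|X\|_{[p]}^2<\infty$ and that, for some $q\in[1,p)$,
\begin{equation} \label{eq:sigma}
 \sigma_q(X):=\Big(\sup_\pi\sum_{I\in\pi}\Var(X(I))^{q/2}\Big)^{1/q}<\infty.
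\end{equation}
Then $\sqrt n(F_n-F)$ converges in law in $\W_p$ to a tight centered Gaussian element.
\end{theorem}

\begin{proof}
Write $\|\cdot\|=\|\cdot\|_{[p]}$. For replications $Y_i$ of any centered process $Y$ with $\E\|Y\|^2<\infty$, and any $q'\in[1,p)$, we claim that
\begin{equation} \label{eq:limsup}
 \delta(Y):=\limsup_{n\to\infty}\E\Big\|n^{-1/2}\sum_{i=1}^nY_i\Big\|\leq C_{p,q'}\,\sigma_{q'}(Y).
\end{equation}
Split $Y_i$ according to whether $\|Y_i\|\leq\sqrt n$ and center both parts. The large parts contribute at most $2\sqrt n\E(\|Y\|\indic{\|Y\|>\sqrt n})\to0$. For the small parts, use \eqref{eq:rosenthal} and note that $n^{1-p/2}\E(\|Y\|^p\indic{\|Y\|\leq\sqrt n})\to0$ by dominated convergence. This proves \eqref{eq:limsup}.

Now take $Y=X-F$. Let $Y^k$ be its conditional expectations given finite $\sigma$-algebras increasing to the one generated by $Y$, with $Y^0=0$. Each $Y^k$ takes finitely many values in $\W_p$, and $\sigma_q(Y-Y^k)\leq\sigma_q(Y)$. By \eqref{eq:sigma}, $\{Y(t):t\geq0\}$ is totally bounded in $L^2$, so $\sup_t\|Y(t)-Y^k(t)\|_{L^2}\to0$. Hence $\sigma_{q'}(Y-Y^k)\to0$ for $q<q'<p$, and $\delta_k:=\delta(Y-Y^k)\to0$.

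Let $G^k$ be the partial sums of independent, finite-dimensional, centered Gaussian elements with the covariances of $Y^1-Y^0,Y^2-Y^1,\dots$. The finite-dimensional central limit theorem gives $\E\|G^l-G^k\|\leq\delta_k+\delta_l$, so $G^k$ converges in mean to a tight Gaussian element $G$. For bounded Lipschitz $\phi$ on $\W_p$, approximating $Y$ by $Y^k$ now shows that the outer and inner expectations of $\phi(\sqrt n(F_n-F))$ tend to $\E\phi(G)$. This is convergence in law, by Theorem~1.3.4 of \cite{VW}.
\end{proof}

Condition \eqref{eq:sigma} with $q=p$ is necessary for the conclusion, since the Gaussian limit has $\sigma_p(G)^p\leq\E v_p(G)<\infty$. It is not sufficient, by Appendix~\ref{appendix:examples}.

The last result determines when a bound on the paths alone gives the rates of the empirical distribution function. For $p>1$, put $\beta=\min(p,2)$ and define $\gamma$ by $1/(p\gamma)=1-1/\beta$. Thus $\gamma=1/(p-1)$ for $p<2$ and $\gamma=2/p$ for $p>2$. The division into ordinary and exceptional intervals in the proof goes back to \cite{Taylor}; see also \cite{BW,JM,LL}.

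\begin{theorem} \label{theorem:test}
Let $p>1$, $p\neq2$, and let $\Psi$ be a Young function of some order $r$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For some $c>0$,
\begin{equation} \label{eq:test}
 \int_0^1\exp\Big(-c\Big(\frac{\Psi(x)}{x^p}\Big)^{\gamma}\Big)\frac{\d x}{x}<\infty.
\end{equation}
\item There is a constant $C$ such that, for all $n$ and all independent processes $X_1,\dots,X_n$ making the right-hand side finite,
\begin{equation*}
 \E\Big\|\sum_{i=1}^n(X_i-\E X_i)\Big\|_{[p]}^\beta\leq C\sum_{i=1}^n\E\|X_i\|_{(\Psi)}^\beta.
\end{equation*}
\item $\|F_n-F\|_{[p]}=O_{\P}(n^{1/\beta-1})$ for every process $X$ with continuous paths and $v_\Psi(X)\leq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (c), and Appendix~\ref{appendix:examples} shows that (c) implies (a). Assume (a). We may take $\Psi(1)=1$. With $\psi_j=2^{jp}\Psi(2^{-j})$, condition (a) says that the numbers $e_j=\exp(-c\psi_j^\gamma)$, $j\geq0$, are summable for some $c$. In particular, $\inf_j\psi_j>0$. By symmetrization, conditioning and homogeneity, it suffices to show $\E v_p(S;T)\leq C$ for finite $T$ and $S=\sum_i\varepsilon_if_i$, where the $f_i$ are non-random, $a_i=\|f_i\|_{(\Psi)}>0$ and $\sum_ia_i^\beta=1$.

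Put $W_i(t)=v_\Psi(f_i/a_i;T\cap[0,t])\leq1$ and $G=\sum_ia_i^\beta W_i\leq1$. For $k,l\in\Z$, let
\begin{equation*}
 Q_{kl}=\{t\in T:l2^{k-1}\leq G(t)<(l+2)2^{k-1}\},\qquad O_{kl}=2^{-k/p}|S|_{Q_{kl}},
\end{equation*}
ignoring empty blocks. If $G(I)=0$, then $S(I)=0$. An interval with $2^{k-2}<G(I)\leq2^{k-1}$ has both endpoints in some $Q_{kl}$, and each block accommodates at most four disjoint such intervals. For any $K>0$, therefore,
\begin{equation} \label{eq:taylor}
 v_p(S;T)\leq4K^p+4\sum_{k,l}2^kO_{kl}^p\indic{O_{kl}>K}.
\end{equation}

Fix $Q=Q_{kl}$. Put $z_i=2^{-k}|W_i|_Q$ and $\theta_i=a_i^\beta z_i$, so that $\sum_i\theta_i\leq1$. Discard the indices with $z_i=0$, for which $f_i$ is constant on $Q$, and discard the block if none remain. Define $j=j(i)\geq0$ by $\Psi(2^{-j-1})<|W_i|_Q\leq\Psi(2^{-j})$. Every absolute increment $x$ of $f_i/a_i$ on $Q$ satisfies $x\leq2^{-j}$ and hence $x^r\leq2^{-jr}\Psi(x)/\Psi(2^{-j})$. It follows that
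\begin{equation} \label{eq:local}
 2^{-k/p}v_r(f_i;Q)^{1/r}\leq a_i2^{-j(i)-k/p}\leq Ca_i\big(z_i/\psi_{j(i)}\big)^{1/p}.
\end{equation}
Let $\lambda_i=\theta_i$ if $p<2$ and $\lambda_i=\min(z_i,1/z_i)$ if $p>2$. With $\kappa=\min(2/p,|1-2/p|)>0$ and for any index set $A$, we have
\begin{equation} \label{eq:elementary}
 \Big(\sum_{i\in A}a_i^\beta z_i^{\beta/p}\Big)^{1/\beta}\leq\Big(\sum_{i\in A}\theta_i\Big)^{1/p},\qquad a_i^2z_i^{2/p}\leq(a_i^\beta+\theta_i)\lambda_i^\kappa,
\end{equation}
the first by H\"older's inequality and the second by inspection. Put
\begin{equation*}
 \zeta_{kl}=\sum_i\theta_i\lambda_ie_{j(i)}\in(0,1],\qquad u=2p+\log(1/\zeta_{kl}).
\end{equation*}
We bound $\|O_{kl}\|_{L^u}$ by dividing the indices into three groups and applying Lemma~\ref{lemma:chain} of Appendix~\ref{appendix:chain}, with \eqref{eq:local} and \eqref{eq:elementary}, to each.
\begin{itemize}
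\item If $e_{j(i)}\leq e^{-u/4}$, then $\psi_{j(i)}^{-1/p}\leq(4c/u)^{1-1/\beta}$. With $b=\beta$ in the lemma, these indices contribute at most $C$.
\item With $b=2$, the other indices with $\lambda_i\leq e^{-u/4}$ contribute at most $C\sqrt u\,e^{-\kappa u/8}\leq C$.
\item The remaining indices have $\sum\theta_i\leq\zeta_{kl}e^{u/2}=e^{2p-u/2}$. With $b=\beta$, they contribute at most $Cu^{1-1/\beta}e^{-u/(2p)}\leq C$.
\end{itemize}
Thus $\|O_{kl}\|_{L^u}\leq K/e$ for a constant $K$ depending only on $p$ and $\Psi$, and
\begin{equation} \label{eq:exceptional}
 \E\big(O_{kl}^p\indic{O_{kl}>K}\big)\leq K^{p-u}\E O_{kl}^u\leq K^pe^{-u}\leq K^p\zeta_{kl}.
\end{equation}

It remains to sum $2^k\zeta_{kl}=\sum_ia_i^\beta|W_i|_{Q_{kl}}\lambda_ie_{j(i)}$ over the blocks. Fix $i$ and $j$ and consider the blocks on which $j(i)=j$. There, $z_i$ is within a factor $2^r$ of $2^{-k}\Psi(2^{-j})$. Hence $\lambda_i\leq2^r\min(w2^{-k},2^k/w)$, where $w=\Psi(2^{-j})$ if $p>2$ and $w=a_i^p\Psi(2^{-j})$ if $p<2$; in the latter case we used $\theta_i\leq1$. These bounds sum over $k$ to at most $2^{r+2}$. Also $\sum_l|W_i|_{Q_{kl}}\leq2$ for each $k$. Therefore
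\begin{equation*}
 \sum_{k,l}2^k\zeta_{kl}\leq2^{r+3}\sum_ia_i^\beta\sum_je_j\leq C,
\end{equation*}
and \eqref{eq:taylor} and \eqref{eq:exceptional} complete the proof.
\end{proof}

The test \eqref{eq:test} holds for $\Psi(x)=x^q$ with $1\leq q<p$, the range accessible from \cite{PX87}, and fails for $\Psi(x)=x^p$. If $\Psi(x)=x^p(\log\log(1/x))^\alpha$ near $0$, it holds exactly when $\alpha\geq\min(p-1,p/2)$. Factors of this form also occur in the conditions of \cite{BW,JM} for a single process, the exponent $p/2$ being that of Jain and Monrad.

\section{Application in a recurrent events setting}

\begin{example} \label{example:count}
Let $X=N$ count the events of a study participant, with $\E N(\infty)<\infty$, and let $1<p<2$. Since $\|N\|_{(1)}=N(\infty)$, Theorem~\ref{theorem:test} with $\Psi(x)=x$ gives
\begin{equation*}
 \E\|F_n-F\|_{[p]}^p\leq C_p\,n^{1-p}\E N(\infty)^p.
\end{equation*}
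So the extra $\varepsilon$ in the moment condition of Theorem~3 of \cite{Overgaard} is not needed. By Theorem~\ref{theorem:iff}, the boundedness in Theorem~4 of \cite{Overgaard} can be replaced by $\E N(\infty)^p<\infty$, and by nothing weaker. This special case can also be reached by combining \cite{deAcosta} and \cite{PX87}. If $N(\infty)$ is square integrable, then $\Var(N(I))\leq\E(N(I)N(\infty))$, so \eqref{eq:sigma} holds with $q=2$ and Theorem~\ref{theorem:clt} applies for every $p>2$.
\end{example}

\begin{example}
Let $Y$ be the accumulated net cost of a participant. It may jump in either direction at the events and have unbounded variation between them. Assume that its mean function $\mu$ has bounded variation and that $\E\|Y\|_{(\Psi)}^2<\infty$, where $\Psi$ satisfies \eqref{eq:test} for some $p\in(4/3,2)$. We observe replications of a censoring time $D>0$, independent of $Y$, and of $\tilde Y=Y(\cdot\wedge D)$. With $K(s)=\P(D\geq s)$, the mean of $\tilde Y$ is $\nu(s)=\int_0^sK(u)\mu(\d u)$. On an interval $[0,t]$ with $K(t)>0$, we may therefore estimate $\mu$ by the Young integral
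\begin{equation*}
 \hat\mu_n(s)=\int_0^s\frac1{\hat K_n(u)}\hat\nu_n(\d u),
\end{equation*}
where $\hat K_n$ and $\hat\nu_n$ are the empirical versions of $K$ and $\nu$.

By Example~6 of \cite{Overgaard}, this is a functional of the averages of $\tilde Y_i$ and $\indic{D_i\leq\cdot}$ which is Fr\'echet differentiable of every order, in $p$-variation, near their means. Stopping does not increase $\Psi$-variation, so by Theorems~\ref{theorem:test} and~\ref{theorem:iff} both averages converge almost surely at the rate $n^{(1-p)/p}$. A Taylor expansion gives, almost surely and on $[0,t]$,
\begin{equation*}
 \Big\|\hat\mu_n-\mu-\frac1n\sum_{i=1}^n\dot\mu_i\Big\|_{[p]}=O(n^{2(1-p)/p})=o(n^{-1/2}),
\end{equation*}
where
\begin{equation*}
 \dot\mu_i(s)=\int_0^s\frac1{K(u)}\tilde Y_i(\d u)-\int_0^s\frac{\indic{D_i\geq u}}{K(u)}\mu(\d u).
\end{equation*}
The $\dot\mu_i(s)$ are independent, identically distributed, centered and square integrable. At each $s\leq t$, the estimator thus obeys both the central limit theorem and the law of the iterated logarithm.
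\end{example}

\section{Concluding remarks}

The clock of Lemma~\ref{lemma:clock} comes from a fixed point and is not explicit. In applications any fitting clock gives an upper bound, and \eqref{eq:twoexp} avoids the choice altogether. For instance, together with the von Bahr--Esseen inequality it shows that the statements of Theorem~\ref{theorem:iff} hold if $\E v_p(X)<\infty$ and $\sup_\pi\sum_{I\in\pi}\E|X(I)|^q$ is finite for one $q\in[1,p)$ and one $q\in(p,2]$.

Theorems~\ref{theorem:main} and~\ref{theorem:rosenthal} include $p=2$, whereas Theorem~\ref{theorem:test} cannot, because the empirical distribution function then has the rate $(n^{-1}\log\log n)^{1/2}$ \cite{Qian}. We have not determined which $\Psi$ guarantee that rate.

\appendix
\section{A maximal inequality} \label{appendix:chain}

\begin{lemma} \label{lemma:chain}
Let $f_1,\dots,f_n$ be functions on a finite set $Q\subseteq[0,\infty)$. For $r\geq1$, $1<b\leq2$ and $u\geq2$,
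\begin{equation*}
 \Big\|\,\Big|\sum_i\varepsilon_if_i\Big|_Q\Big\|_{L^u}\leq C_r\,u^{1-1/b}\Big(\sum_iy_i^b\Big)^{1/b},\qquad y_i=v_r(f_i;Q)^{1/r}.
\end{equation*}
\end{lemma}

\begin{proof}
As $y_i$ decreases with $r$, we may assume $r\geq2$, and also $y_i>0$ and $\sum_iy_i^b=1$. First let $b=2$ and put $U(t)=\sum_iy_i^2v_r(f_i/y_i;Q\cap[0,t])\in[0,1]$. By Jensen's inequality,
\begin{equation*}
 d(s,t):=\Big(\sum_i|f_i(t)-f_i(s)|^2\Big)^{1/2}\leq|U(t)-U(s)|^{1/r}.
\end{equation*}
So $Q$ has $d$-diameter at most $1$ and is covered by at most $1+\delta^{-r}$ balls of radius $\delta$. The process $\sum_i\varepsilon_if_i$ is sub-Gaussian for $d$. By Dudley's entropy bound, Corollary~2.2.5 of \cite{VW}, the sub-Gaussian norm of its oscillation is at most $C\int_0^1(\log(2+\delta^{-r}))^{1/2}\d\delta$. This gives the bound $C_r\sqrt u$.

For $b<2$, the terms with $y_i>u^{-1/b}$ contribute at most $\sum y_i\leq u^{1-1/b}$. The others have $\sum y_i^2\leq u^{1-2/b}$, and the case $b=2$ applies to them.
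\end{proof}

\section{Counterexamples} \label{appendix:examples}

Let $p>1$. Pairing each $t$ in the first half of a period with $t+1/(2N)$ and using H\"older's inequality gives, for integers $N\geq1$,
\begin{equation} \label{eq:fourier}
 \Big|2\int_0^1f(t)\sin(2\pi Nt)\d t\Big|\leq N^{-1/p}\|f\|_{(p)}.
\end{equation}
The sums below are defined on $[0,1]$ and extended by zero.

\emph{Failure of consistency in $\W_p$.} Let $b_j\in(0,1]$ satisfy $b_{j+1}/b_j\to1$ and $\sum_jb_j^m=\infty$ for all $m$; examples are $b_j=1$ and $b_j=1/\log(j+3)$. Let the $\xi_j\in\{-1,0,1\}$ be independent and symmetric with $\P(\xi_j\neq0)=b_j^2$, and put
\begin{equation*}
 X(t)=\sum_{j\geq0}\xi_j2^{-j/p}\sin(2\pi2^jt).
\end{equation*}
If $I$ has length at most $2^{-j}$, summing two geometric series gives $|X(I)|\leq C2^{-j/p}$ and $\Var(X(I))^{1/2}\leq Cb_j2^{-j/p}$. In particular, $F=0$ and $\|X\|_{[p]}\leq C$. For each $n$, we have $\sum_j(b_j^2/2)^n=\infty$, so almost surely some $\xi_j$ equals $1$ in all of the first $n$ replications. By \eqref{eq:fourier},
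\begin{equation*}
 \|F_n-F\|_{(p)}\geq1\quad\text{for all $n$, almost surely.}
\end{equation*}
A fixed multiple of $\sqrt nF_n$ satisfies \eqref{eq:first} with $H(t)=t\wedge1$, $\eta_{-j}=b_j$ for $j\geq0$ and $\eta_j=2^{-j/p}$ for $j>0$. For it, \eqref{eq:firstbound} would imply $n^{p/2}\leq C(1+n^{1-p/2})$, which is false. The choice $b_j=1$ also shows that \eqref{eq:rosenthal} and Theorem~\ref{theorem:clt} fail with $q=p$.

\emph{Proof that (c) implies (a) in Theorem~\ref{theorem:test}.} Suppose that (a) fails, so that $\sum_j\exp(-c\psi_j^\gamma)=\infty$ for every $c$, where $\psi_j=2^{jp}\Psi(2^{-j})$. Given $M>0$, there are arbitrarily large $n$ for which at least $5^n$ indices $j\geq0$ satisfy
\begin{equation*}
 \psi_j\leq y:=(n/M)^{1/\gamma}.
\end{equation*}
Otherwise the series would converge for $c=2M$, by comparison with $\sum_n5^ne^{-2(n-1)}$. For such a large $n$, choose a set $A$ of $4^n$ of these indices with $2^{jp}\geq2y$. The integers $N_j=\lfloor2^{jp}/y\rfloor$, $j\in A$, are distinct and satisfy $N_j\geq2^{jp}/(2y)$ and $N_j\Psi(2^{-j})\leq1$. Put
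\begin{equation*}
 X^M(t)=\sum_{j\in A}\varepsilon_j2^{-j}\sin(2\pi N_jt).
\end{equation*}
If $I$ has length $h$, then
\begin{equation*}
 |X^M(I)|\leq2\pi\sum_{j\in A}2^{-j}\min(1,N_jh)\leq C_p\max_{j\in A}2^{-j}\min(1,N_jh),
\end{equation*}
because the terms are within a factor $2$ of the minimum of a decreasing and an increasing geometric sequence. By convexity, $\Psi(2^{-j}\min(1,N_jh))\leq N_jh\Psi(2^{-j})\leq h$. Hence $\|X^M\|_{(\Psi)}\leq C_p$.

With probability $1-(1-2^{-n})^{4^n}\geq1/2$, some $j\in A$ has $\varepsilon_j=1$ in all of $n$ replications of $X^M$. By \eqref{eq:fourier}, the $\|\cdot\|_{(p)}$-seminorm of their average is then at least
\begin{equation*}
 2^{-j}N_j^{1/p}\geq(2y)^{-1/p}=2^{-1/p}M^{1-1/\beta}n^{1/\beta-1}.
\end{equation*}
Finally, choose $M_k$ with $M_k^{1-1/\beta}=4^k$ and corresponding sample sizes $n_k\to\infty$. Let $X$ equal $C_p^{-1}2^{-k}X^{M_k}(\cdot-k+1)$ on $[k-1,k]$ for $k\geq1$. This process is continuous and centered, and $v_\Psi(X)\leq1$ by the triangle inequality for $\|\cdot\|_{(\Psi)}$. Yet $n_k^{1-1/\beta}\|F_{n_k}-F\|_{(p)}\geq C_p^{-1}2^{k-1}$ with probability at least $1/2$, so (c) fails. \qed

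\end{document}
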